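# Tight Bounds for Online View Maintenance with Concave Costs and a (1+ε)-Relaxed Response Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A materialized view is cheaper to maintain when updates are batched, but a response-time constraint limits the pending work to $H$. For concave per-table costs, Munagala, Yang, and Yu obtained a constant competitive ratio by relaxing $H$ by a constant factor. We determine the whole tradeoff. If the online algorithm may leave $(1+\varepsilon)H$ pending, where $0<\varepsilon\le 1/2$, the optimal randomized ratio against an oblivious adversary is $\Theta(\log(1/\varepsilon))$. For integer-valued costs, this gives the optimal ratio $\Theta(\log H)$ with no relaxation at all. Our algorithm runs in time polynomial in the number of tables and $1/\varepsilon$ per step, and its only random choice is among $\lceil 1/\varepsilon\rceil$ deterministic policies. It is also $O(\log k)$-competitive for block-aware caching with arbitrary block eviction costs. This is optimal, and improves the bound $O(\log k\log(k\Delta))$ of Coester, Levin, Naor, and Talmon, where $\Delta$ is the spread of the costs. The main idea is to represent each table by pages of geometrically decreasing sizes, and to let these pages inherit eviction probability from one another. Finally, we show that no logarithmic ratio is possible when tables share their costs.

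## 1 Introduction

A database that stores a materialized view must propagate changes of the base tables to the view. Applying many changes together is cheaper than applying them separately, so the system prefers to wait. However, a user may ask for the view at any moment, and must then wait for all the deferred work. A *response-time constraint* bounds this work. The system has to decide, without knowing future updates, which tables to bring up to date and which to leave behind.

This problem was introduced by He *et al.* [10]. Munagala, Yang, and Yu [14] studied it online and observed that it generalizes paging. Their algorithms exceed the promised response time by a constant factor, and they asked for the best competitive ratio when the promise is kept, especially against oblivious adversaries. We determine how the ratio grows as the permitted excess shrinks.

**Problem statement.** There are $n$ base tables $v_1,\dots,v_n$. The updates to $v_i$ form a log and are processed in log order. Let $N_i=N_i(t)$ be the number that have arrived by step $t$. Updates $a+1,\dots,b$ together have *size* $f_i(a,b)$, the time needed to apply them. The size is zero exactly when $a=b$, and does not decrease when the interval is enlarged. We assume diminishing returns:
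$$f_i(a,y)-f_i(b,y)\le f_i(a,x)-f_i(b,x)\qquad(a\le b\le x\le y).\tag{1}$$
Processing the interval as one batch costs $c_i(a,b)=\varphi_i(f_i(a,b))$, where $\varphi_i$ is non-decreasing, subadditive, and zero exactly at $0$. Taking $x=b$ in (1) shows that $f_i$, and hence $c_i$, is subadditive over adjacent intervals.

After the arrivals of each step, a schedule may advance the number $p_i$ of processed updates of each table, up to a limit $R_i$. Normally $R_i=N_i$. To *flush* $v_i$ is to advance $p_i$ to $R_i$. The *load* at the end of the step is $\sum_i f_i(p_i,N_i)$. Let OPT be the least cost of a schedule whose load never exceeds $H>0$.

An online algorithm has *slack* $\varepsilon$ if its load never exceeds $(1+\varepsilon)H$, for any outcome of its random choices. We take $0<\varepsilon\le1/2$. The algorithm is $\rho$-competitive if, on every input fixed in advance, its expected cost is at most $\rho\cdot\mathrm{OPT}$ plus a constant independent of the update sequence.

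Two cases are of particular interest.

- In the *concave model* of [14], $f_i(a,b)=g_i(b-a)$ for a concave non-decreasing $g_i$ with $g_i(0)=0$, and cost equals size. Only the number of updates matters, so log order is no restriction.
- Costs are *flat* if every $\varphi_i$ is constant on the positive reals. In this case only, we also let the input *pin* recent updates. That is, it may reveal any non-decreasing limits $R_i(t)\le N_i(t)$ with $\sum_i f_i(R_i,N_i)\le H$.

**Our results.** The main result, in Section 4, is an $O(\log(1/\varepsilon))$-competitive algorithm with slack $\varepsilon$ for the model above. The ratio does not depend on $n$, $H$, or the cost functions. Section 2 shows that this is optimal already in the concave model, where the best deterministic ratio is $\Theta(1/\varepsilon)$. Section 3 supplies a rounding tool.

Section 5 draws two consequences. For integer sizes and integer $H$, the optimal randomized ratio without any slack is $\Theta(\log H)$. This answers the question of [14] for integer-valued cost functions. We do not settle it for real-valued functions with exactly zero slack. For block-aware caching with arbitrary eviction costs, we obtain the optimal ratio $O(\log k)$.

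Section 6 drops the assumption that costs add up over tables. For an integer-valued cost function on sets of tables, with no slack, the worst-case randomized ratio is $\Theta(H)$ if the function is subadditive. If it is submodular, the ratio lies between $\Omega(\sqrt H)$ and $O(\sqrt{H\log 2n})$.

The obstacle to the main result is that the benefit of a flush fades. As updates arrive, the size of a flushed table approaches the size it would have had without the flush. The saving can pass through about $\log(1/\varepsilon)$ scales before it becomes negligible. If each scale is represented by a page, one offline flush turns into that many evictions, and a paging algorithm loses another logarithmic factor on each. We therefore let an expiring page pass part of its eviction probability to its successor and to the smaller pages of its table. The logarithmic price of finding a good flush is then paid once, and following it to the next scale costs only a constant. The two logarithms add instead of multiplying.

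**Related work.** Paging has deterministic ratio $k$ [15] and randomized ratio $\Theta(\log k)$ [9]. Bansal, Buchbinder, and Naor extended the randomized bound to weighted paging [3]. They obtained $O(\log^2k)$ for pages with arbitrary fixed sizes and costs [4], which Adamaszek *et al.* [1] improved to $O(\log k)$. We use multiplicative growth and balanced rounding from [3], truncation of sizes from [4], and the separate treatment of large pages from [1]. Geometric page sizes appear in [14]. Our inheritance rule resembles weight sharing among experts [11].

The closest work on sizes that change over time is that of Coester *et al.* [6]. For block-aware caching with eviction costs, they give an $O(\log k)$-competitive fractional algorithm and lose a further factor $O(\log(k\Delta))$ in rounding. Here $\Delta$ is the ratio of the largest block cost to the smallest.

In nearby problems such a product of logarithms is unavoidable. This holds for online set cover, up to doubly logarithmic factors [13]. It also holds for polynomial-time writeback-aware caching unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [5]; there the cost of an eviction is not determined by its size. Doron-Arad and Naor [7] study non-additive occupancy with additive eviction costs, whereas in Section 6 both are non-additive.

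## 2 Simple $O(1/\varepsilon)$-Competitive Algorithm

We begin by recording what classical paging arguments give. The first is the flush-when-full rule [12].

**Lemma 1.** *Suppose that a batch $B$ costs $F(B)$ and a pending set $P$ has load $F(P)$, where $F$ is monotone and subadditive. Processing everything whenever the load exceeds $(1+\varepsilon)H$ costs at most $(1+1/\varepsilon)\mathrm{OPT}$. If $F$ and $H$ are integral, the same rule with threshold $H$ costs at most $(H+1)\mathrm{OPT}$.*

*Proof.* Consider a batch $B$ of the algorithm, and the steps after its previous batch up to and including this one. The optimal schedule either processes each update of $B$ during these steps or has it pending at their end. It therefore pays at least $F(B)-H$ during these steps. This is at least $F(B)/(1+1/\varepsilon)$ in the first case and $F(B)/(H+1)$ in the second. $\square$

The second argument is the paging lower bound of [9, 15].

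**Lemma 2.** *In the concave model, let $n\ge2$, $H=n-1$, and $g_i(x)=1$ for all $x\ge1$. An online algorithm whose load is always below $n$ has ratio at least $n-1$ if it is deterministic, and $\Omega(\log n)$ if it is randomized.*

*Proof.* Send one update per step, and cut the input into maximal phases touching at most $n-1$ tables. An offline schedule pays at most one per phase, by flushing at its first step a table that the phase does not touch.

The online algorithm always has an empty table. Up to an additive $n$, it pays one for every update sent to an empty table. Against a deterministic algorithm every update can be of this kind, and complete phases have at least $n-1$ steps. If the tables are chosen uniformly at random, each update is of this kind with probability at least $1/n$, and a phase has expected length $\Theta(n\log n)$. $\square$

For $n=\lceil1/\varepsilon\rceil$ we have $(1+\varepsilon)(n-1)<n$, which gives the following.

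**Theorem 1.** *In the concave model with slack $\varepsilon$, the optimal deterministic ratio is $\Theta(1/\varepsilon)$, and the optimal randomized ratio is $\Omega(\log(1/\varepsilon))$.*

## 3 Balanced Colorings

Our algorithm will run one of $Q$ policies, which we identify with $Q$ colors. This section shows how to divide work evenly among them, by a discrete form of the rounding methods in [1, 3].

Consider a changing collection of *tokens*, each belonging to a *page*. A page has at most $Q$ tokens, a fixed size, and a fixed weight that is an integer power of $4$. Tokens take the size and weight of their page. Order the tokens by non-increasing size, breaking ties by order of creation. A set of colored tokens is *balanced* if the frequencies of the $Q$ colors in it differ by at most one.

**Lemma 3.** *Let $M\in\{Q,\infty\}$, and let $T$ consist of the first $M$ tokens, or all tokens if there are fewer. A deterministic online procedure can keep $T$ colored and balanced, with no color repeated on a page. When a token of weight $W$ is inserted or deleted, the color assignments it makes have total weight at most $6W$.*

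*Proof.* For each power $w$ of $4$, let $T_w$ consist of the first $M$ tokens of weight at least $w$. We keep a token of weight $w$ colored exactly when it lies in $T_w$, and we keep every $T_w$ balanced. This suffices, because $T=T_w$ for the least weight $w$ present.

The tokens of $T_w$ that are heavier than $w$ all lie in $T_{4w}$. They are balanced whenever $T_{4w}$ is. Indeed, they form all of $T_{4w}$ if $M=\infty$, and they have distinct colors if $M=Q$.

Define the *defect* of a colored set to be half the $\ell_1$ distance from its frequency vector $\nu$ to a nearest balanced vector $\nu'$ with the same sum. An insertion, deletion, or recoloring raises the defect by at most one. If the defect is positive, choose colors $a,b$ with $\nu_a>\nu'_a$ and $\nu_b<\nu'_b$. Then $\nu_a\ge\nu_b+2$, since otherwise exchanging $\nu'_a$ and $\nu'_b$ would give a nearer balanced vector. Recoloring a token from $a$ to $b$ lowers the defect by one.

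An operation of weight $W$ leaves $T_w$ unchanged for $w>W$. We repair the sets with $w=W/4^j$ in the order $j=0,1,\dots$. Each has gained at most one token and lost at most one. Uncolor a token of weight $w$ that has left $T_w$, and give one that has entered any color absent from its page.

While $T_w$ has positive defect, take $a,b$ as above. Its heavier tokens are already balanced, so $a$ is more frequent than $b$ among its tokens of weight $w$. Some page of weight $w$ therefore carries $a$ but not $b$. Recolor that token to $b$.

Let $r_j$ count the assignments at weight $W/4^j$. The defect to be repaired is at most $2+\sum_{l<j}r_l$, so $r_j\le3+\sum_{l<j}r_l$. Hence $r_j\le3\cdot2^j$, and the total weight is at most $\sum_j3\cdot2^jW/4^j=6W$. Weights that have no tokens need no work. $\square$

## 4 $O(\log(1/\varepsilon))$-Competitive Algorithm

Put $Q=\lceil1/\varepsilon\rceil$ and $\ell=\lceil\log_2(16Q)\rceil$. A deterministic controller directs $Q$ policies. The algorithm picks one policy uniformly at the start and follows it throughout.

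For each table, the controller keeps a *base* $b_i$, initially $0$. Every policy will have processed the log at least up to $b_i$. Define
$$S_i=f_i(b_i,N_i),\qquad \beta_i(p)=S_i-f_i(p,N_i),\qquad D=\sum_iS_i-H.$$
Thus $\beta_i(p)$ is the size saved by being at position $p$ instead of the base. It is non-decreasing in $p$, vanishes at $b_i$, and is at most $S_i$. Positions $(p_i)$ have load at most $H$ exactly when $\sum_i\beta_i(p_i)\ge D$.

While $b_i$ is fixed, $S_i$ cannot decrease, and by (1) the saving $\beta_i(p)$ of a fixed $p\ge b_i$ cannot increase. We will also use that
$$D>H/Q\quad\text{implies}\quad\sum_iS_i<2QD.\tag{2}$$

When $S_i>0$, let $w_i$ be the least integer power of $4$ that is at least $\varphi_i(S_i)$. It bounds the cost of flushing $v_i$ in any policy. An integer power $s$ of $2$ is *admissible* for $v_i$ if
$$\frac{S_i}{16Q}<s\le\beta_i(R_i).$$
The controller keeps one page for each table and each admissible size. A page has a *weight* and an *anchor*, fixed as the values of $w_i$ and $R_i$ at its creation. It also has a real *level* $x\in[0,Q]$, initially $0$. After the arrivals of a step, the controller does the following.

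1. **Renew.** For each table, discard the pages whose weight is no longer $w_i$ or whose size is at most $S_i/(16Q)$. A remaining page of size $s$ and anchor $a$ *expires*, and is removed, if $\beta_i(a)<s$. Create a page for every admissible size that now lacks one. Then, for each expired page of size $s$ and level $x$, and each $j\ge0$, add $x/4^{j+1}$ to the level of the table's page of size $s/2^j$, if there is one. Cap all levels at $Q$.

2. **Raise.** Whenever a page has level $Q$, *reset* its table: set $b_i=R_i$, discard its pages, and recompute $S_i$, $\beta_i$, and $D$. When no page has level $Q$, stop if
$$D\le H/Q\qquad\text{or}\qquad\sum_{\text{pages}}\lfloor x\rfloor\min(s,D)\ge5QD.\tag{3}$$
Until then, advance an auxiliary clock $y$, and raise the level of every page, of size $s$ and weight $w$, at the rate
$$\frac{dx}{dy}=\frac{(\lfloor x\rfloor+1)\min(s,D)}{w}.\tag{4}$$

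3. **Color.** Delete the tokens of removed pages, and insert tokens so that each current page has $\lfloor x\rfloor$ of them. Maintain one coloring from Lemma 3 for the tokens of each size, with $M=\infty$. Maintain one further coloring for all tokens together, with $M=Q$.

Policy $c$ now flushes every table that was reset in this step. It also flushes every table with a current page on which a token was assigned color $c$ in this step, in either of its two colorings.

**Lemma 4.** *Each step terminates, and every policy has load at most $(1+\varepsilon)H$.*

*Proof.* Suppose $D>H/Q$. Flushing everything is feasible, so $\sum_i\beta_i(R_i)\ge D$. By (2), some table has $\beta_i(R_i)>S_i/(8Q)$, and it therefore has a page. The rates (4) are positive, and they are constant until some level reaches the next integer. There are at most $n\ell$ pages, and Raise creates none. It thus stops after at most $n\ell Q$ such events.

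Fix a policy $c$. Since $p_i\ge b_i$, its load is at most $H+D$, which suffices if $D\le H/Q$. Otherwise the second condition in (3) holds, and we show that the policy saves at least $D$.

If a current page of $v_i$, with size $s$ and anchor $a$, carries color $c$, then the policy has flushed $v_i$ since the page was created. Hence $\beta_i(p_i)\ge\beta_i(a)\ge s$.

If at least $Q$ tokens have size at least $D$, the coloring with $M=Q$ gives color $c$ to one of them, and we are done. Otherwise, let $n_s$ be the number of tokens of size $s$. By (3), $\sum_{s<D}sn_s\ge4QD$. Color $c$ appears on at least $n_s/Q-1$ distinct pages of size $s$. These pages have total size at least
$$4D-\sum_{s<D}s\ge2D,$$
where the sum is over powers of two. The pages of one table have distinct sizes, so the largest of those carrying $c$ accounts for at least half of their total size. The policy therefore saves at least $D$. $\square$

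We compare both the online and the offline cost with $Y=\int D\,dy$, where the integral covers all executions of Raise.

**Lemma 5.** *The average cost of the $Q$ policies is $O(Y)$.*

*Proof.* Let $\Lambda$ be the sum of $wx/Q$ over all pages ever created, where $x$ is the final level of the page. Levels never decrease. While the clock runs, both conditions in (3) fail. The sizes of the pages of $v_i$ sum to at most $2S_i$, so by (2) the growth (4) contributes to $\Lambda$ at the rate
$$\frac1Q\sum_{\text{pages}}(\lfloor x\rfloor+1)\min(s,D)\le5D+\frac2Q\sum_iS_i\le9D.$$
An expiring page passes on at most a third of its level, and only to pages of its own weight. Thus $\Lambda\le9Y+\Lambda/3$, and $\Lambda\le14Y$.

A reset costs each policy at most the weight of a page whose final level is $Q$. Resets therefore cost each policy at most $\Lambda$.

Each token is inserted once and deleted at most once, in two colorings. By Lemma 3, all color assignments together have weight at most $24Q\Lambda$. An assignment causes at most one flush in one policy, at a cost bounded by its weight. The average cost is thus at most $25\Lambda$. $\square$

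To bound $Y$, fix an optimal schedule, and let $p_i^*$ denote its position at the end of the current step. This position may move often and in small increments. For the analysis we replace it by a *shadow* position $q_i$, initially $0$, which moves in two situations:

- If $\beta_i(q_i)<\beta_i(p_i^*)/2$ after Renew, set $q_i=R_i$. We call this a *jump*.
- When $v_i$ is reset, set $q_i=R_i$.

Then $b_i\le q_i\le R_i$ always holds, and $\beta_i(q_i)\ge\beta_i(p_i^*)/2$ throughout Raise. Call $v_i$ *useful* when $\beta_i(q_i)>S_i/(8Q)$. While the clock runs, the shadows save at least $D/2$ in total. By (2), tables that are not useful account for at most $D/4$ of this. Consequently,
$$\sum_{i\text{ useful}}\min(\beta_i(q_i),D)\ge D/4.\tag{5}$$

A *leg* of $v_i$ is a maximal period in which $b_i$, $q_i$, and $w_i$ are constant and $q_i>b_i$. Its weight is $w_i$. A table can be useful only during a leg. The next lemma is where inheritance is used.

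**Lemma 6.** *During a leg of weight $w$, the integral of $\min(\beta_i(q_i),D)\,dy$ over the moments when $v_i$ is useful is at most $20\ell w$.*

*Proof.* Write $\beta=\beta_i(q_i)$. Within the leg, $\beta$ cannot increase and $S_i$ cannot decrease. The useful moments therefore form an initial part of the leg, and we consider only this part.

We track one page at a time. Begin with the page whose size satisfies $s\le\beta<2s$. This size is admissible, because $v_i$ is useful and $q_i\le R_i$. Keep the page until it expires, and then choose again by the same rule. The tracked page always has $s>\beta/2>S_i/(16Q)$, so it is not discarded.

The tracked sizes do not increase. They lie in $(S/(16Q),S]$, where $S$ is the value of $S_i$ at the start of the leg, so they take at most $\ell$ values.

Let $x$ be the level of the tracked page, and put $\Phi=\ln(1+x)$. Then $0\le\Phi\le\ell\ln2$. Since $\lfloor x\rfloor+1\ge(1+x)/2$ and $s>\beta/2$, rule (4) gives
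$$\frac{d\Phi}{dy}\ge\frac{\min(\beta,D)}{4w}.$$

The potential can fall only when we switch pages. If we switch from size $s$ to size $s/2^j$, inheritance gives the new page a level of at least $x/4^{j+1}$. So $\Phi$ falls by at most $(j+1)\ln4$.

The switches with $j\ge1$ have $\sum(j+1)\le2\ell$. After a switch with $j=0$, the tracked page is newly created, so its anchor $a$ is at least $q_i$. When this page expires we have $\beta\le\beta_i(a)<s$, and the next switch has $j\ge1$. There is thus at most one switch with $j=0$ for each size.

In all, $\Phi$ falls by at most $3\ell\ln4$. The integral is at most $4w(\ell\ln2+3\ell\ln4)\le20\ell w$. $\square$

Let $\mathrm{OPT}_i$ be what the optimal schedule pays for $v_i$. Let $\mathrm{OPT}_i^+$ also include one final batch containing whatever is pending when the input ends.

**Lemma 7.** *The legs of $v_i$ have total weight at most $4\,\mathrm{OPT}_i$ if costs are flat, and at most $32\,\mathrm{OPT}_i^+$ otherwise.*

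*Proof.* At a jump from $q$ to $q'$ we have $\beta_i(p_i^*)>\beta_i(q)\ge0$, and hence $q<p_i^*\le q'$. So the log interval $(q,q']$ contains the endpoint of a batch of the optimal schedule. These *jump intervals* are disjoint.

Assign each leg to the jump that produced its value of $q_i$. If costs are flat, a jump receives at most one leg, whose weight is less than four times the cost of a batch. This proves the first claim.

Otherwise $R_i=N_i$. We use the following observation, a form of the factor-two argument of [10]. If disjoint log intervals each contain an endpoint of an optimal batch, then their costs $c_i$ sum to at most $2\,\mathrm{OPT}_i^+$. To see this, bound the cost of each interval by the costs of the batches that meet it, including the final batch. An interval meeting the batch $(a,a']$ must contain $a$ or $a'$, so each batch is counted at most twice.

The legs assigned to one jump have a common base, so their weights are increasing powers of $4$. They sum to at most $\frac{16}{3}\varphi_i(S)$, where $S$ is the value of $S_i$ at the next jump, at the next reset, or at the end of the input, whichever comes first.

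Suppose a jump from $q$ to $q'$ comes first. At that moment $\beta_i(q)<S/2$, so $f_i(q,q')>S/2$ and $\varphi_i(S)\le2c_i(q,q')$. By the observation, these terms $\varphi_i(S)$ sum to at most $4\,\mathrm{OPT}_i^+$.

In the other two cases $\varphi_i(S)=c_i(b,b')$, where $b$ is the base and $b'$ is the next base or the end of the log. The intervals $(b,b']$ arising in this way are disjoint, and each contains a jump interval. These terms sum to at most $2\,\mathrm{OPT}_i^+$.

The total weight is therefore at most $\frac{16}3\cdot6\,\mathrm{OPT}_i^+$. $\square$

Integrating (5) and applying Lemma 6 shows that $Y$ is at most $80\ell$ times the total weight of all legs. Lemmas 4, 5, and 7 now give the main theorem.

**Theorem 2.** *Suppose each table is processed in log order, sizes satisfy (1), and batch costs are $\varphi_i\circ f_i$ as in Section 1. The algorithm has slack $\varepsilon$ and expected cost*
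$$O(\log(1/\varepsilon))\cdot(\mathrm{OPT}+A),$$
*where $A=\sum_i\varphi_i(H)$. One may take $A=H$ in the concave model, and $A=0$ for flat costs, with or without pinning. By Theorem 1, the ratio is optimal up to a constant factor.*

**Remark.** (1) Each step takes a number of arithmetic operations, roundings, and function evaluations polynomial in $n$ and $Q$. The functions $f_i$ are evaluated only on updates that have already arrived.

(2) The number of policies is nearly the least possible. The deterministic adversary of Lemma 2 can be aimed at any one policy. A uniform choice among $Q'$ policies therefore has ratio $\Omega(1/(\varepsilon Q'))$.

## 5 Optimal Algorithms for Special Cases

If sizes and $H$ are integers, slack $\varepsilon=1/(2H)$ permits no violation of the constraint. Theorem 2, together with Lemma 2 for $n=H+1$, gives the following.

**Theorem 3.** *In the concave model with integer-valued cost functions, integer $H\ge2$, and no relaxation, the optimal randomized competitive ratio is $\Theta(\log H)$.*

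The same ratio holds for real-valued concave functions if the load may reach $H+1/2$. Under the normalization $g_i(1)\ge1$ of [14], this excess is less than the cost of a single update.

We turn to block-aware caching with eviction costs [6]. Items are partitioned into blocks. The cache holds at most $k$ items, starts empty, and must contain each item when it is requested. Fetching is free, and evicting any nonempty set of items of block $B$ in one step costs $c_B>0$.

**Theorem 4.** *For arbitrary block eviction costs, there is a randomized algorithm with cache size $k$ that is $O\big(\log\frac{2k}{k-h+1}\big)$-competitive against an offline cache of size $h\le k$, with no additive term. For $h=k\ge2$ the ratio is $O(\log k)$, which is optimal.*

*Proof.* Make a table for each block, with the requests to that block as its log. Let $f_B(a,b)$ count the distinct items among requests $a+1,\dots,b$. The difference $f_B(a,x)-f_B(b,x)$ counts the items requested in $(a,b]$ but not in $(b,x]$, so (1) holds. Give the table the flat cost $c_B$, pin the current request only, and set $H=h$.

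Given an offline caching solution, flush a table whenever that solution evicts from its block. Every item with a pending request is then in the offline cache. This schedule has load at most $h$, and costs no more than the caching solution.

Conversely, given a schedule, cache exactly the items with pending requests. The current item is cached, the occupancy equals the load, and items leave only when their table pays for a batch.

Apply Theorem 2 with $\varepsilon=\min\{1/2,(k-h+1)/(2h)\}$. The load is an integer below $k+1$, as required. Blocks of one item give ordinary paging, so optimality follows from [9]. $\square$

## 6 Costs Shared Between Tables

So far the load has been a sum over tables. In a join view, different tables may share work, such as a scan of a third table. We now show that sharing changes the answer.

Let $V$ be the set of $n$ tables, and call a table *dirty* if it has pending updates. Let $F$ be a known integer-valued, monotone, subadditive function on subsets of $V$, zero exactly at $\emptyset$. In each step some tables become dirty, and the algorithm cleans a set $B$ at cost $F(B)$. The set $P$ left dirty must satisfy $F(P)\le H$, where $H$ is a positive integer. The square-root bounds below parallel those for online set cover with unlimited computation [8].

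**Lemma 8.** *If $F$ is submodular, there is an $O(\sqrt{H\log 2n})$-competitive randomized algorithm, with no bound on its running time.*

*Proof.* If $\ln2n>H$, use Lemma 1. Otherwise let $L=\lceil\sqrt{H/\ln2n}\rceil$.

Write $\overline G=\{v:F(G\cup\{v\})=F(G)\}$. Submodularity gives $F(\overline G)=F(G)$. Every set $B$ lies in $\overline G$ for some $G\subseteq B$ with $|G|\le F(G)$: keep adding elements of $B$ to $G$ as long as one of them raises its value.

A *script* is a sequence of nonempty sets $G_1,\dots,G_r$ with $|G_j|\le F(G_j)$ and $\sum_jF(G_j)<L$. There are at most $(2n)^L$ scripts, including the empty one. A script starts with all tables clean. As long as its load exceeds $H$, it cleans the next set $\overline{G_j}$, and it *fails* if none remains.

If a feasible schedule pays less than $L$ during an interval, some script survives the interval. Choose the sets $G_j$ from the batches of that schedule. We claim that the script performs its $j$th cleaning no earlier than the schedule does. If this holds for the first $j-1$ cleanings, then after them, and until the schedule's $j$th batch, the script's dirty set is contained in the schedule's. It is therefore feasible. The same argument shows that the script does not fail after its last cleaning.

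The algorithm works in phases, each starting with all tables clean. It orders the scripts uniformly at random and simulates them all. In each step it takes the first script that has survived through this step, and cleans whatever is dirty for itself but clean for that script. When all scripts have failed, it cleans everything and ends the phase.

Switching to a script and following it costs less than $L$ in total, by subadditivity. The $j$th script in the order is followed only if it outlasts all earlier ones, which has probability at most $1/j$. The expected number followed is thus at most $1+L\ln2n$.

If $X$ is the set of tables updated in the last step of the phase, the final cleaning costs at most $H+F(X)$. This is at most $2H$ plus the offline cost of that step. The offline schedule pays at least $L$ in each complete phase, so the ratio is at most $2H/L+L\ln2n+2$. $\square$

For the lower bounds, fix an even $d\ge12$. Let $V$ consist of $2d$ *bit tables* $(j,b)$, with $j\in\{1,\dots,d\}$ and $b\in\{0,1\}$, and of $d$ columns of $128d$ *code tables* each. For every string $z\in\{0,1\}^d$, choose a set $K_z$ with one table from each column, so that
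$$\Big|\bigcup_{z\in J}K_z\Big|\ge d|J|/2\qquad\text{whenever }|J|\le2d.\tag{6}$$
Independent uniform choices achieve this with positive probability. For a fixed $J$ of size $r\le 2d$, each of the $dr$ choices repeats an earlier one with conditional probability at most $1/64$. So (6) fails with probability at most $2^{dr}64^{-dr/2}=4^{-dr}$. There are at most $2^{dr}$ such sets $J$, and $\sum_{r\ge1}2^{-dr}<1$.

Let $A_z=K_z\cup\{(j,z_j):1\le j\le d\}$ and $A(J)=\bigcup_{z\in J}A_z$. Adapting the matroid construction of Balcan and Harvey [2], define
$$\gamma(B)=\max_{|J|\le d}\big(|J|-|A(J)\setminus B|\big),\qquad \Gamma(B)=\max\{\gamma(B),\,|B|-d^2/4\}.$$
Note that $0\le\gamma\le d$, and that adding one table to $B$ raises $\Gamma$ by $0$ or $1$.

**Lemma 9.** *For all $B,B'\subseteq V$, we have $\Gamma(B)+\Gamma(B')\le\Gamma(B\cup B')+\Gamma(B\cap B')$.*

*Proof.* If $\Gamma(B)=|B|-d^2/4$, add the inequalities $\Gamma(B\cup B')\ge\Gamma(B)+|B'\setminus B|$ and $\Gamma(B\cap B')\ge\Gamma(B')-|B'\setminus B|$. The case of $B'$ is symmetric.

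Otherwise the two values are attained by sets $J$ and $J'$. Counting each table separately shows that
$$|A(J\cup J')\setminus(B\cup B')|+|A(J\cap J')\setminus(B\cap B')|\le|A(J)\setminus B|+|A(J')\setminus B'|.$$
This proves the claim if $I=J\cup J'$ has at most $d$ elements. If it has more, (6) gives $|A(I)|-|I|\ge d^2/4$. Then
$$|I|-|A(I)\setminus(B\cup B')|\le|B\cup B'|-d^2/4\le\Gamma(B\cup B'),$$
and the claim follows in the same way. $\square$

The input consists of independent phases. In each, a string $z$ is drawn uniformly. Round $0$ is a single step that makes all tables dirty. Round $j$, for $1\le j\le d$, has $d^2$ steps, each updating the tables $(1,1-z_1),\dots,(j,1-z_j)$.

**Lemma 10.** *Suppose the clean set $B$ of a deterministic online algorithm satisfies $\Gamma(B)\ge1$ after every step. In each phase, with probability at least $1/3$, the algorithm cleans at least $d^2/16$ tables, counted with multiplicity.*

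*Proof.* Call the algorithm *thrifty* while its count in the phase is below $d^2/16$. Let $E_j$ be the code tables cleaned in rounds $0,\dots,j$, and let $U_j$ be the bit tables not updated in rounds $1,\dots,j$. Put
$$\delta_j=\Gamma(E_j\cup U_j)-\Gamma(E_j\cup U_{j+1})\ge0.$$

Suppose the algorithm is thrifty after round $j<d$, and let $B=E_j\cup U_j$. If $j\ge1$, it cleaned nothing in some step of that round, and its clean set was then contained in $B$. For $j=0$ the containment is immediate. Hence $\Gamma(B)\ge1$. Also $|B|<d^2/4$, so $\Gamma=\gamma$ on subsets of $B$.

Every nonempty $J$ has $(j+1,0)$ or $(j+1,1)$ in $A(J)$. Removing both from $B$ therefore lowers $\Gamma$. By Lemma 9, removing one of them alone already lowers it. The bit $z_{j+1}$ is still uniform, so $\delta_j\ge1$ with conditional probability at least $1/2$.

Call $j\in\{0,\dots,d-1\}$ *good* if $\delta_j\ge1$ or the algorithm is not thrifty after round $j$. By Markov's inequality, more than $d/4$ indices are good with probability at least $1/3$. Suppose this happens and the algorithm is thrifty at the end. By Lemma 9,
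$$\frac d4<\sum_j\delta_j\le\sum_j\big(\Gamma(E_d\cup U_j)-\Gamma(E_d\cup U_{j+1})\big)\le\Gamma(E_d\cup U_0)=\gamma(E_d\cup U_0).$$
So some $J$ with $d/4<|J|\le d$ has fewer than $|J|$ code tables of $A(J)$ outside $E_d$. By (6), $|E_d|>(d/2-1)|J|\ge d^2/16$, a contradiction. $\square$

**Theorem 5.** *Consider shared integer-valued costs with no relaxation.*

1. *For submodular $F$, the randomized ratio is $O(\sqrt{H\log2n})$. For infinitely many $H$, some submodular $F$ on $O(H)$ tables forces ratio $\Omega(\sqrt H)$.*
2. *For subadditive $F$, the deterministic ratio is at most $H+1$. For infinitely many $H$, some subadditive $F$ on $O(H^2)$ tables forces randomized ratio $\Omega(H)$.*

*Proof.* The upper bounds are Lemmas 8 and 1. For the lower bounds, it suffices to consider deterministic algorithms on the random input above, with enough phases to absorb any additive constant.

For the first part, take $F(P)=\Gamma(V)-\Gamma(V\setminus P)$ and $H=\Gamma(V)-1=\Theta(d^2)$. By Lemma 9, $F$ is submodular. A state is feasible exactly when its clean set has $\Gamma\ge1$. Moreover, $F(P)=|P|$ whenever $|P|\le d^2$. By Lemma 10 the online cost per phase is at least $d^2/48$ in expectation. The offline schedule cleans $A_z$ in round $0$ and pays $2d$.

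For the second part, take $H=d+1$, and for nonempty $P$ put
$$F(P)=\min\{\lceil|P|/d\rceil,d\}+1+\mathbf 1[P\text{ meets every }A_z].$$
This function is monotone, and the middle term makes it subadditive. In a feasible state, either some $A_z$ is clean or fewer than $d^2$ tables are dirty. In both cases the clean set has $\Gamma\ge1$. Since $F(P)\ge\min\{|P|,d^2\}/d$, Lemma 10 gives an expected online cost of at least $d/48$ per phase. The offline schedule cleans $A_z$ and pays at most $4$. $\square$

**Remark.** Loads are integers, so both lower bounds survive any slack $\varepsilon<1/H$. In terms of the slack they are $\Omega(\varepsilon^{-1/2})$ and $\Omega(1/\varepsilon)$. For general subadditive costs, Lemma 1 is therefore optimal up to a constant factor even among randomized algorithms.

## 7 Conclusions

For concave per-table costs, keeping the response time within a factor $1+\varepsilon$ has competitive ratio $\Theta(\log(1/\varepsilon))$ with randomization and $\Theta(1/\varepsilon)$ without it. The same algorithm gives optimal ratios, up to constant factors, for integer costs under the exact constraint and for block-aware caching with arbitrary eviction costs. We have made no attempt to reduce the constants, which are large. The analysis needs diminishing returns within each table. Replacing a merely subadditive function by a concave one can change sizes by a factor of two, which is too much when $\varepsilon$ is small. For real-valued submodular costs shared between tables, the optimal ratio lies between $\Omega(\varepsilon^{-1/2})$ and $O(1/\varepsilon)$, and we leave this gap open.
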